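\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\M}{{\cal M}}
\newcommand{\hd}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Bell function without independence:\\
exact moment estimates for adapted sums\\
of non-negative variables and operators}

\vspace{6mm}
{\bf Abstract}
\end{center}

Let $S$ be a finite sum of non-negative adapted random variables, $A$ its compensator, and $b$ the sum of the $p$-th moments of the summands. For $p\ge2$ and $q=p/(p-1)$ we prove that
$$
|S|_p^q-q\,|A|_p^{q-1}|S|_p+(q-1)|A|_p^q\le b^{\,q-1}.
$$
The resulting upper bound for $|S|_p$ is exact for all positive values of $|A|_p$ and $b$. It exceeds the Bell function bound for independent summands by a factor less than $e$, and no smaller factor serves for all $p$. The same inequality holds for positive adapted operators in a von Neumann algebra with a faithful normal tracial state.

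\section{Definitions. Earlier results. The problem and the answer.}

\hd{Definition 1.1.} Let $N_\beta$ be a Poisson random variable (r.v.) with mean $\beta>0$. The {\it Bell function} is
$$
B(p,\beta):=\E N_\beta^p=e^{-\beta}\sum_{k=0}^\infty\frac{k^p\beta^k}{k!},\qquad B(p):=B(p,1). \eqno(1.1)
$$

Throughout, $p>1$, $r=p-1$, $q=p/(p-1)$, $t_+=\max(t,0)$ and $|\xi|_p=(\E|\xi|^p)^{1/p}$. For $a,b>0$ we put
$$
\mu=\mu(a,b):=(a^p/b)^{1/(p-1)}.
$$

Let $Z(a,b)$ consist of all finite sequences of independent non-negative r.v. with $\sum\E\eta_j=a$ and $\sum\E\eta_j^p=b$. Schechtman [19] proved that
$$
\sup_{Z(a,b)}\Big|\sum\eta_j\Big|_p=\frac a\mu\,B^{1/p}(p,\mu),\qquad p\ge2. \eqno(1.2)
$$
The best constant in Rosenthal's inequality for such sums is $B^{1/p}(p)$; see also [11]. These facts motivate the non-asymptotic estimates of the Bell function by Berend and Tassa [2] and by Ostrovsky and Sirota [15]; see also Ahle [1]. We need only one of these estimates, namely [15, (2.2a)]:
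$$
B^{1/p}(p,\beta)\le\frac p{e\lambda}\exp\{\beta(e^\lambda-1)/p\},\qquad\lambda>0. \eqno(1.3)
$$

\hd{Definition 1.2.} Let $F_0\subset F_1\subset\dots\subset F_n$ be a filtration, and let $\eta_j\ge0$ be $F_j$-measurable with $\E\eta_j^p<\infty$. Put
$$
S_k=\sum_{j=1}^k\eta_j,\qquad A_k=\sum_{j=1}^k\E(\eta_j|F_{j-1}),\qquad S=S_n,\quad A=A_n.
$$
The class $Z^*(a,b)$ consists of all such sequences, of any length and on any filtered probability space, for which
$$
|A|_p=a,\qquad\sum\E\eta_j^p=b. \eqno(1.4)
$$

With the natural filtration, $Z(a,b)\subset Z^*(a,b)$. Which function replaces $B$ in (1.2) when the supremum is taken over $Z^*(a,b)$?

Inequalities of Rosenthal type for dependent summands go back to Burkholder [4]. Hitczenko [10] found the order $p/\ln p$ of the constant in the martingale inequality; see also Pinelis [17] and Os\c{e}kowski [14]. Jiao, Os\c{e}kowski, Wu and Zuo [12] recently obtained the same order for noncommutative martingales. These results determine the constants up to absolute factors.

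Exact results are known under other hypotheses. De la Pe\~na, Ibragimov and Sharakhmetov [16] showed that the Bell number remains the right constant when the conditional moments of each summand have {\it non-random} bounds. For independent centered summands see [18], [22], and for tail probabilities of adapted sums see [23]. To our knowledge, the supremum over $Z^*(a,b)$ has not been computed for any $p>2$.

\hd{Definition 1.3.} Let
$$
\varphi(x):=x^q-1-q(x-1),\qquad x\ge0.
$$
This function decreases from $q-1$ to $0$ on $[0,1]$ and increases to infinity on $[1,\infty)$. Denote by $x_p(\beta)$ the root $x>1$ of the equation $\varphi(x)=1/\beta$, and put
$$
D(p,\beta):=(\beta\,x_p(\beta))^p. \eqno(1.5)
$$

\medskip
{\bf We show that for $p\ge2$ formula (1.2) holds for adapted summands with $D$ in place of $B$, that $B\le D\le e^{p-1}B$, and that the supremum does not increase when the summands are allowed to be positive operators.}
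\medskip

These are Propositions 4.1, 5.1 and 6.1. For $1<p<2$ the supremum equals $a+b^{1/p}$, again for both r.v. and operators. For $p\ge2$ the method also gives a lower estimate of $|S|_p$, which is not exact in general; see Section 7.

\section{The method. Linear upper and lower estimates.}

\hd{A. An elementary inequality.}

We call a triple $(\sigma,\kappa,C)$ {\it admissible} in the following two cases.

(i) $p\ge2$, and for some $x>0$, $x\ne1$,
$$
\varepsilon=x^{1/r}-1,\qquad\sigma={\rm sign}\,\varepsilon,\qquad\kappa=\frac{x-1}{r\varepsilon},\qquad C=\frac{\varphi(x)^{1/p}}{|\varepsilon|}. \eqno(2.1)
$$

(ii) $1<p<2$ and $\sigma=\kappa=C=1$.

In case (i) we have $\kappa>0$ and, since $q-1=1/r$,
$$
(1+\varepsilon)^p=x^q,\qquad p\kappa\varepsilon=q(x-1),\qquad\kappa\varepsilon+\varphi(x)=x^q-x=x\varepsilon. \eqno(2.2)
$$

\hd{Lemma 2.1.} {\it For every admissible triple and every $u\ge0$,}
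$$
(u+\sigma)_+^p-u^p\le\sigma p\kappa\,u^r+C^p. \eqno(2.3)
$$

\hd{Proof.} In case (ii) the left side is
$$
p\int_0^1(u+t)^r\,dt\le p\int_0^1(u^r+t^r)\,dt=pu^r+1.
$$

In case (i), regard the left side as a function $\Lambda(v)$ of $v=u^r$. For $v>0$,
$$
\Lambda'(v)=q\,\frac{(1+\sigma s)_+^r-1}{s},\qquad s=1/u.
$$
Since $r\ge1$, the function $s\mapsto(1+\sigma s)_+^r$ is convex. So this difference quotient is non-decreasing in $s$, and $\Lambda$ is concave. At the point $v_0=|\varepsilon|^{-r}$, relations (2.2) give
$$
\Lambda'(v_0)=\frac{q(x-1)}{|\varepsilon|}=\sigma p\kappa,\qquad\Lambda(v_0)-v_0\Lambda'(v_0)=\frac{\varphi(x)}{|\varepsilon|^p}=C^p.
$$
Thus (2.3) says that $\Lambda$ lies below its tangent at $v_0$. $\Box$

\medskip
Let $z$ be real and $\eta>0$. Put $u=z_+/\eta$ in (2.3), multiply by $\eta^p$, and use $z\le z_+$. We obtain
$$
(z+\sigma\eta)_+^p\le z_+^p+\sigma p\kappa\,z_+^r\eta+C^p\eta^p, \eqno(2.4)
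$$
which is also true for $\eta=0$.

\hd{B. Summation.}

Inequalities like (2.4) are usually applied to $S_j$ itself. We apply (2.4) to $S_j-\kappa A_j$, and then the linear term cancels. This is a power analogue of the exponential supermartingale of Freedman [7], and an instance of Burkholder's method of special functions [5].

\hd{Proposition 2.1.} {\it For every admissible triple and every sequence in $Z^*(a,b)$,}
$$
\sigma\,(|S|_p-\kappa a)\le C\,b^{1/p}. \eqno(2.5)
$$

\hd{Proof.} Put $X_j=\sigma(S_j-\kappa A_j)$ and $\alpha_j=\E(\eta_j|F_{j-1})$. The r.v. $z=X_{j-1}-\sigma\kappa\alpha_j$ is $F_{j-1}$-measurable, and $X_j=z+\sigma\eta_j$. Hence $\E z_+^r\eta_j=\E z_+^r\alpha_j$, and (2.4) gives
$$
\E(X_j)_+^p\le\E\big[z_+^p+p\,z_+^r\,(X_{j-1}-z)\big]+C^p\,\E\eta_j^p.
$$
By convexity of $t\mapsto t_+^p$, the first term on the right is at most $\E(X_{j-1})_+^p$. Summing over $j$, we get $|(X_n)_+|_p\le Cb^{1/p}$.

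If $\sigma=1$, then $0\le S\le\kappa A+(X_n)_+$. If $\sigma=-1$, then $0\le\kappa A\le S+(X_n)_+$. In both cases the triangle inequality gives (2.5). $\Box$

\section{Main result. The bilateral estimate.}

\hd{Proposition 3.1.} {\it Let $p\ge2$. Every sequence in $Z^*(a,b)$ satisfies $\varphi(|S|_p/a)\le1/\mu$, that is,
$$
|S|_p^q-q\,a^{q-1}|S|_p+(q-1)\,a^q\le b^{\,q-1}. \eqno(3.1)
$$
In particular $|S|_p\le a\,x_p(\mu)$. For $1<p<2$, every such sequence satisfies $|S|_p\le a+b^{1/p}$.}

\hd{Proof.} The last assertion is (2.5) in case (ii).

Let $p\ge2$, let $x$ be any positive root of $\varphi(x)=1/\mu$, and take the triple (2.1). Then $b=a^p\varphi(x)^{p-1}$, so that $Cb^{1/p}=a\varphi(x)/|\varepsilon|$. By (2.2),
$$
\kappa a+\sigma Cb^{1/p}=a\,\frac{\kappa\varepsilon+\varphi(x)}\varepsilon=ax. \eqno(3.2)
$$
Therefore (2.5) becomes $\sigma(|S|_p-ax)\le0$.

The root $x_p(\mu)>1$ gives $|S|_p/a\le x_p(\mu)$. If $1/\mu<q-1$, there is a second root $x_-\in(0,1)$. It gives $|S|_p/a\ge x_-$, and $\varphi\le1/\mu$ between the two roots. If $1/\mu\ge q-1$, then $\varphi\le1/\mu$ on the whole of $[0,x_p(\mu)]$.

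In both cases $\varphi(|S|_p/a)\le1/\mu$. Multiplication by $a^q$ gives (3.1). $\Box$

\section{Main result. Exactness of the upper estimate.}

\hd{Proposition 4.1.} {\it For all $a,b>0$,
$$
\sup_{Z^*(a,b)}|S|_p=a\,x_p(\mu)=\frac a\mu\,D^{1/p}(p,\mu),\qquad p\ge2. \eqno(4.1)
$$
For $1<p<2$ the supremum equals $a+b^{1/p}$.}

\hd{Proof.} In view of Proposition 3.1, we only have to construct examples. As is customary for sharp martingale inequalities (cf. [5]), the main example is a multiplicative process stopped on a ray.

\medskip
{\it Step 1. It suffices to satisfy (1.4) in the limit.} Every class $Z(a',b')$ with $a',b'>0$ is non-empty. Indeed, with $\mu'=\mu(a',b')$, take $k\ge\mu'$ independent r.v., each equal to $a'/\mu'$ with probability $\mu'/k$ and to zero otherwise.

Suppose that an adapted sequence has $|A|_p<a$ and $\sum\E\eta_j^p<b$. Append to it an independent sequence from $Z(a',b')$, where $|A+a'|_p=a$ and $b'=b-\sum\E\eta_j^p$. The result belongs to $Z^*(a,b)$, and its sum is at least $S$.

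Now suppose that a family of sequences has $|A|_p\to a$ and $\sum\E\eta_j^p\to b$. After multiplication by a fixed number slightly less than $1$, it eventually satisfies both strict inequalities. Hence the supremum over $Z^*(a,b)$ is at least $\liminf|S|_p$.

\medskip
{\it Step 2. The case $1<p<2$.} Let $F_0$ be trivial, and let $\eta_1$ equal $(b/h)^{1/p}$ with probability $h$ and zero otherwise. Put $t=ab^{-1/p}$ and $\eta_2=\dots=\eta_{k+1}=t\eta_1/k$. Then
$$
A=b^{1/p}h^{1/q}+t\eta_1,\qquad\sum\E\eta_j^p=b(1+t^pk^{1-p}),\qquad|S|_p=a+b^{1/p}.
$$
Let $h\to0$ and $k\to\infty$, and apply Step 1.

\medskip
{\it Step 3. The process for $p\ge2$.} Let $x=x_p(\mu)$ and $\gamma=\varphi(x)=1/\mu$, and take $\varepsilon>0$ and $\kappa$ from (2.1). For small $h>0$ let $\theta_1,\theta_2,\dots$ be independent Bernoulli r.v. with mean $h$, with their natural filtration. Put
$$
c=(1+h(x-1))^{1/r},\qquad R_j=\frac{1+\varepsilon\theta_j}c,\qquad Y_0=1,\quad Y_j=R_1\cdots R_j.
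$$
Since $(1+\varepsilon)^r=x$, we have $\E R_j^r=1$. Define
$$
\varepsilon_h=\frac\varepsilon c,\qquad\kappa_h=\frac{c-1}{\varepsilon h},\qquad
\gamma_h=\frac{\E R_1^p-1}h=\frac1h\left[\frac{1+h(x^q-1)}{(1+h(x-1))^q}-1\right].
$$
As $h\to0$, these numbers tend to $\varepsilon$, $\kappa$ and $\gamma$.

Let $\eta_j=\varepsilon_hY_{j-1}\theta_j$. Then
$$
A_j-A_{j-1}=h\varepsilon_hY_{j-1},\qquad Y_j=1+S_j-\kappa_hA_j. \eqno(4.2)
$$
The second identity follows from $Y_j-Y_{j-1}=\eta_j-(1-1/c)Y_{j-1}$.

Define three numbers by
$$
\rho_*=\varepsilon_h/\gamma_h,\qquad\rho'=\rho_*-h,\qquad c(\rho+h\varepsilon_h)=\rho'.
$$
All three tend to $\varepsilon/\gamma$, and $0<\rho<\rho'<\rho_*$ for small $h$. Let
$$
T=\inf\{j\ge1:\ A_j\ge\rho Y_j\},
$$
which may be infinite. For an integer $1\le j\le T$ we have $A_{j-1}<\rho Y_{j-1}$ and $Y_{j-1}\le cY_j$. So (4.2) gives
$$
A_j\le\rho'Y_j,\qquad j\le T. \eqno(4.3)
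$$

We use the sequence $\eta_j{\bf 1}\{T\ge j\}$, $1\le j\le n$. Its sum is $S_{T\wedge n}$ and its compensator is $A_{T\wedge n}$. Denote the sum of its $p$-th moments by $b_n$.

\medskip
{\it Step 4. The moments.} Put
$$
\delta_j=\E\big[Y_j^p;\,T>j\big],\qquad V_n=\sum_{j=0}^{n-1}\delta_j,\qquad M_n=\E Y_{T\wedge n}^p.
$$
Since $A_j$ is $F_{j-1}$-measurable and $\E R_j^r=1$,
\begin{align*}
\E(Y_j^p|F_{j-1})&=Y_{j-1}^p+h\gamma_hY_{j-1}^p,\\
\E(Y_j^rA_j|F_{j-1})&=Y_{j-1}^rA_{j-1}+h\varepsilon_hY_{j-1}^p,\\
\E(\eta_j^p|F_{j-1})&=h\varepsilon_h^pY_{j-1}^p.
\end{align*}
Summing up to the bounded time $T\wedge n$, we obtain $M_n=1+h\gamma_hV_n$ and
$$
\E\,Y_{T\wedge n}^rA_{T\wedge n}=\rho_*(M_n-1),\qquad b_n=\frac{\varepsilon_h^p}{\gamma_h}(M_n-1). \eqno(4.4)
$$

By (4.3) and (4.4), $\rho_*(M_n-1)\le\rho'M_n$, that is, $M_n\le\rho_*/h$. Thus for fixed $h$ the series $\sum\delta_j$ converges. Choose $n=n(h)$ with $\delta_n\le1/2$, and write $M=M_n$. Then
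$$
\E[Y_T^p;\,T\le n]=M-\delta_n\ge M-1/2.
$$
On the event $\{T\le n\}$ we have $A_T\ge\rho Y_T$, so (4.4) gives $\rho_*(M-1)\ge\rho(M-1/2)$. Consequently
$$
M\ge\frac{\rho_*}{2(\rho_*-\rho)}\to\infty,\qquad h\to0.
$$

The same inequality $A_T\ge\rho Y_T$, together with (4.2) and (4.3), gives
$$
\rho(M-1/2)^{1/p}\le|A_{T\wedge n}|_p\le\rho'M^{1/p},
$$
$$
|S_{T\wedge n}|_p\ge(1+\kappa_h\rho)(M-1/2)^{1/p}-1.
$$
Multiply all the summands by $a\gamma\varepsilon^{-1}M^{-1/p}$ and let $h\to0$. The norm of the compensator tends to $a$. By (4.4), the sum of the $p$-th moments tends to $a^p\gamma^{p-1}=b$. By (2.2), the lower limit of the norm of the sum is at least
$$
\frac{a\gamma}\varepsilon\Big(1+\frac{\kappa\varepsilon}\gamma\Big)=ax.
$$
Step 1 completes the proof. $\Box$

\hd{Corollary 4.1.} {\it The best constant in the inequality
$$
|S|_p\le K_p\max\Big\{|A|_p,\ \Big(\sum\E\eta_j^p\Big)^{1/p}\Big\} \eqno(4.5)
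$$
for non-negative adapted summands is $K_p=2$ if $1<p\le2$. If $p\ge2$, it is the root $K>1$ of}
$$
K^q-qK+q-2=0. \eqno(4.6)
$$

\hd{Proof.} The root of (4.6) is $x_p(1)$. For the triple (2.1) with $x=x_p(1)$, relation (3.2) with $a=b=1$ gives $\kappa+C=x_p(1)$. In case (ii), $\kappa+C=2$. So (4.5) follows from (2.5). Proposition 4.1 with $a=b=1$ shows that the constant cannot be reduced. $\Box$

\medskip
For example, $K_3\approx2.81$ and $K_4\approx3.53$. The constants for independent summands are $5^{1/3}\approx1.71$ and $15^{1/4}\approx1.97$.

\section{Main result. Comparison with the Bell function.}

By (1.2) and (4.1), dropping independence multiplies the exact bound for $|S|_p$ by $(D/B)^{1/p}$, evaluated at $(p,\mu)$.

\hd{Proposition 5.1.} {\it For all $p\ge2$ and $\beta>0$,}
$$
B(p,\beta)\le D(p,\beta)\le e^{p-1}B(p,\beta). \eqno(5.1)
$$

\hd{Proof.} Since $\mu(\beta,\beta)=\beta$, the first inequality follows from (1.2), (4.1) and the inclusion $Z(\beta,\beta)\subset Z^*(\beta,\beta)$.

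For the second, write $N=N_\beta$. Summation of the Poisson series gives, for $y>0$,
$$
\E(1+N)^{p-1}=\frac{B(p,\beta)}\beta,\qquad\E y^N=e^{\beta(y-1)},\qquad\E\frac{y^N}{1+N}\le\frac{e^{\beta(y-1)}}{\beta y}.
$$
Apply H\"older's inequality to the product $x^N=(1+N)^{1/q}\cdot x^N(1+N)^{-1/q}$:
$$
(\E x^N)^p\le\E(1+N)^{p-1}\,\Big(\E\frac{x^{qN}}{1+N}\Big)^{p-1}.
$$
After substitution this becomes
$$
B(p,\beta)\ge(\beta x)^p\exp\{-(p-1)\,\beta\,\varphi(x)\},\qquad x>0. \eqno(5.2)
$$
It remains to take $x=x_p(\beta)$, for which $\beta\varphi(x)=1$. $\Box$

\medskip
Let $W$ be the principal branch of the Lambert function, so that $W(t)e^{W(t)}=t$.

\hd{Proposition 5.2.} {\it Let $p\ge2$, $\beta>0$, and
$$
L=\frac{(p-1)^2}{p\beta},\qquad\omega=\exp\Big\{1+W\Big(\frac{L-1}e\Big)\Big\}.
$$
Then
$$
\omega^{1-1/p}\le x_p(\beta)\le\omega. \eqno(5.3)
$$
For fixed $\beta$ and $p\to\infty$,}
$$
D^{1/p}(p,\beta)\sim\frac p{\ln p},\qquad\left(\frac{D(p,\beta)}{B(p,\beta)}\right)^{1/p}\to e. \eqno(5.4)
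$$

\hd{Proof.} The function $H(t)=t\ln t-t+1$ increases on $[1,\infty)$, and $H(\omega)=L$. Both $\varphi$ and $H$ vanish at $1$ together with their first derivatives, and
$$
\varphi''(t)=q(q-1)\,t^{q-1}H''(t).
$$
Let $x=x_p(\beta)$, so that $\varphi(x)=q(q-1)L$. Integrating twice from $1$ to $x$, we get
$$
H(x)\le L\le x^{q-1}H(x)\le H(x^q).
$$
The last step holds because $H(t)/t$ increases on $[1,\infty)$. Hence $x\le\omega\le x^q$, which is (5.3).

For fixed $\beta$ we have $\omega\sim p/(\beta\ln p)$ and $\omega^{1/p}\to1$. This proves the first relation in (5.4). Inequality (1.3) with $\lambda=\ln p-\ln\ln p$ gives
$$
B^{1/p}(p,\beta)\le(1+o(1))\frac p{e\ln p}.
$$
So the lower limit of $(D/B)^{1/p}$ is at least $e$. By (5.1), the upper limit is at most $e$. $\Box$

\section{Main result. The case of operators.}

Let $\M$ be a von Neumann algebra with a faithful normal tracial state $\tr$, and put $|y|_p=(\tr|y|^p)^{1/p}$. Let $\M_0\subset\dots\subset\M_n$ be unital von Neumann subalgebras, with trace-preserving conditional expectations ${\cal E}_j$. For positive $\eta_j\in L_p(\M_j)$, not all zero, put
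$$
S=\sum\eta_j,\qquad A=\sum{\cal E}_{j-1}\eta_j,\qquad a=|A|_p,\qquad b=\sum\tr\eta_j^p.
$$
This includes adapted sequences of positive semidefinite random $d\times d$ matrices, with $\tr=d^{-1}\E\,{\rm Tr}$.

\hd{Proposition 6.1.} {\it Propositions 2.1 and 3.1 and inequality (4.5) hold in this setting, with the same ranges of $p$ and the same constants.}

\medskip
Commutative algebras are a special case. So, by Proposition 4.1, the upper estimate is exact when the algebra and the filtration are allowed to vary.

The point is to prove a trace version of (2.4). For matrices it can also be deduced from Hein\"avaara's tracial joint spectral measure [9]. We give a direct argument that works in $\M$.

\hd{A. Standard facts.}

Let $u,v,y\in\M$ be self-adjoint. Left multiplication by $u$ and right multiplication by $v$ are commuting self-adjoint operators on $L_2(\M)$. By the spectral theorem there is a positive measure $\nu_{u,v;y}$ on the product of the two spectra, of mass $\tr y^2$, such that for continuous $f,g$
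$$
\tr\big(f(u)\,y\,g(v)\,y\big)=\iint f(s)g(t)\,d\nu_{u,v;y}(s,t). \eqno(6.1)
$$
Taking $y=1$, we obtain Klein's inequality for convex $f\in C^1$:
$$
\tr f(v)\ge\tr f(u)+\tr\big(f'(u)(v-u)\big). \eqno(6.2)
$$
If $f$ is also non-decreasing, it follows that
$$
u\le v\quad\Longrightarrow\quad\tr f(u)\le\tr f(v). \eqno(6.3)
$$
We also use the operator convexity of $t^r$ on $[0,\infty)$ for $1\le r\le2$; see [3, Ch.~V].

\hd{B. The trace inequality.}

Fix a self-adjoint $z\in\M$ and a positive non-zero $\eta\in\M$. Put
$$
m=\tr\eta^p,\qquad G(t)=\tr\big((z+t\eta)_+^r\,\eta\big)\ge0.
$$
Then
$$
\frac d{dt}\tr(z+t\eta)_+^p=p\,G(t). \eqno(6.4)
$$
Indeed, the formula $\frac d{dt}\tr f(z+t\eta)=\tr(f'(z+t\eta)\eta)$ is clear for polynomials. It extends to $f\in C^1$ by approximation in the $C^1$ norm on compact intervals.

\hd{Lemma 6.1.} {\it If $p\ge2$, the function $G^{1/r}$ is Lipschitz on the real line with constant $m^{1/r}$.}

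\hd{Proof.} By continuity in $p$, we may assume that $r>1$. Let $f(s)=s_+^r$. For self-adjoint $w\in\M$ define
$$
f^{[1]}(s,t)=\int_0^1f'(\theta s+(1-\theta)t)\,d\theta,\qquad Q(w)=\iint f^{[1]}\,d\nu_{w,w;\eta}\ge0.
$$
Then
$$
\frac d{dt}\tr\big(f(w+t\eta)\eta\big)=Q(w+t\eta). \eqno(6.5)
$$
With a monomial in place of $f$, this follows from the product rule and (6.1). The general case follows by $C^1$ approximation, since all the measures involved have mass $\tr\eta^2$.

We claim that
$$
Q(w)\le(r-1)\tr(w_+^r\eta)+m. \eqno(6.6)
$$
The function $f^{[1]}$ is non-decreasing in each variable, and $\nu_{w_+,w_+;\eta}$ is the image of $\nu_{w,w;\eta}$ under $(s,t)\mapsto(s_+,t_+)$. Hence $Q(w)\le Q(w_+)$, and it suffices to prove (6.6) for $w\ge0$.

If $r\ge2$, then $f'$ is convex, so $f^{[1]}(s,t)\le r(s^{r-1}+t^{r-1})/2$ for $s,t\ge0$. Thus $Q(w)\le r\tr(w^{r-1}\eta^2)$. Integrating Young's inequality
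$$
r\,s^{r-1}t^2\le(r-1)s^rt+t^{r+1}
$$
against $\nu_{w,\eta;1}$, we obtain (6.6).

If $1<r<2$, operator convexity gives
$$
(w+t\eta)^r\le(1+t)^{r-1}(w^r+t\eta^r),\qquad t\ge0,
$$
with equality at $t=0$. Apply the positive functional $y\mapsto\tr(y\eta)$ and take the right derivative at $t=0$. By (6.5), the result is (6.6).

Now apply (6.6) to $w=\lambda(z+t\eta)$ with $\lambda>0$. Since $Q$ is homogeneous of degree $r-1$,
$$
0\le G'(t)\le\inf_{\lambda>0}\big[(r-1)\lambda G(t)+\lambda^{1-r}m\big]=r\,G(t)^{1-1/r}m^{1/r}.
$$
So for each $\delta>0$ the derivative of $(G+\delta)^{1/r}$ lies in $[0,m^{1/r}]$. Let $\delta\to0$. $\Box$

\hd{Lemma 6.2.} {\it For every admissible triple,}
$$
\tr(z+\sigma\eta)_+^p\le\tr z_+^p+\sigma p\kappa\tr(z_+^r\eta)+C^p\tr\eta^p. \eqno(6.7)
$$

\hd{Proof.} Let $p\ge2$, and define the number $u\ge0$ by $G(0)=mu^r$. By Lemma 6.1, for $t\ge0$,
$$
G(t)\le m(u+t)^r,\qquad G(-t)\ge m(u-t)_+^r.
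$$
Therefore, by (6.4),
$$
\tr(z+\sigma\eta)_+^p-\tr z_+^p=\sigma p\int_0^1G(\sigma t)\,dt\le m\big[(u+\sigma)_+^p-u^p\big].
$$
By Lemma 2.1 the right side is at most $\sigma p\kappa G(0)+C^pm$, as required.

Let $1<p<2$. By (6.3), replacing $z$ by $z_+$ does not decrease the left side of (6.7), so we assume $z\ge0$. For $t,s>0$ put $y=t\eta$ and
$$
J=y^{1/2}(z+s)^{-1}y^{1/2},\qquad J'=y^{1/2}(z+y+s)^{-1}y^{1/2}.
$$
The resolvent identity gives $J-J'=JJ'$, whence $J-J'=J^2(1+J)^{-1}$. Also $0\le J\le y/s$, and the function $v^2/(1+v)$ is convex and increasing on $[0,\infty)$. By (6.3),
$$
\tr\big(y[(z+s)^{-1}-(z+y+s)^{-1}]\big)\le\tr\big(y[s^{-1}-(y+s)^{-1}]\big).
$$
Integrate this in $s$ by means of the formula
$$
v^r=\frac{\sin\pi r}\pi\int_0^\infty\Big(\frac1s-\frac1{v+s}\Big)s^r\,ds,\qquad v\ge0,\quad0<r<1.
$$
We get $\tr(y[(z+y)^r-z^r])\le\tr y^p$, that is, $G(t)\le G(0)+mt^r$. Now (6.4) gives (6.7) with $\sigma=\kappa=C=1$. $\Box$

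\hd{Proof of Proposition 6.1.} The truncations $\min(\eta_j,k)$ belong to $\M_j$ and converge to $\eta_j$ in $L_p$, and the ${\cal E}_j$ are contractions in $L_p$. So it suffices to prove (2.5) for bounded $\eta_j$.

Repeat the proof of Proposition 2.1 with $\alpha_j={\cal E}_{j-1}\eta_j$. The element $z=X_{j-1}-\sigma\kappa\alpha_j$ belongs to $\M_{j-1}$, so $\tr(z_+^r\eta_j)=\tr(z_+^r\alpha_j)$. Inequality (6.7) replaces (2.4), and (6.2) replaces scalar convexity. We obtain $|(X_n)_+|_p\le Cb^{1/p}$. The two order relations at the end of that proof remain true. Together with (6.3) and the triangle inequality in $L_p(\M)$, they give (2.5).

Proposition 3.1 and (4.5) are numerical consequences of (2.5). $\Box$

\hd{C. A consequence of the lower estimate.}

\hd{Corollary 6.1.} {\it For $p\ge2$ and positive $\eta_j\in L_p(\M_j)$,
$$
\Big|\sum{\cal E}_{j-1}\eta_j\Big|_p\le p\,\Big|\sum\eta_j\Big|_p, \eqno(6.8)
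$$
and the constant $p$ is the best possible.}

\hd{Proof.} For positive operators, $\sum\tr\eta_j^p\le\tr S^p$; see [6, Section 4]. Hence $b^{q-1}\le|S|_p^q$, and (3.1) gives $(q-1)a\le q|S|_p$. This is (6.8).

The classical example shows that $p$ is optimal. Let $T$ be the time of the first success in Bernoulli trials with success probability $h$. Let $\eta_j=\lambda^j{\bf 1}\{T=j\}$, where $1<\lambda<(1-h)^{-1/p}$. As $n\to\infty$, we have in $L_p$
$$
S_n\to\lambda^T,\qquad A_n\to\frac{h\lambda}{\lambda-1}(\lambda^T-1).
$$
As $\lambda\uparrow(1-h)^{-1/p}$, we have $|\lambda^T|_p\to\infty$. So the ratio $|A|_p/|S|_p$ tends to $h/(1-(1-h)^{1/p})$, which tends to $p$ as $h\to0$. $\Box$

\hd{Remark 6.1.} For r.v., inequality (6.8) is classical; see Garsia [8] and Wang [21]. Sukochev and Zhou [20] proved it for $1\le p\le2$ and arbitrary positive operators. For large $p$, adaptedness cannot be dropped: without it the best constant has order $p^2$, by Junge and Xu [13].

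\section{Final remarks.}

\hd{A.} Let $p\ge2$. In the last example $b=|S|_p^p$, so the lower estimate contained in (3.1) is attained in the limit as $\mu\to p^q$. For $\mu<p^q$ it is weaker than the trivial bound $|S|_p\ge b^{1/p}$. We have not determined the infimum of $|S|_p$ over $Z^*(a,b)$ for $\mu>p^q$.

\hd{B.} The base $e$ in (5.1) is optimal by (5.4), but we have not computed $\sup_\beta D(p,\beta)/B(p,\beta)$ for a given $p>2$. For $p=2$ it equals $2$. Can $e^{p-1}$ in (5.1) be replaced by $p^p/\Gamma(p+1)$?

\begin{center}
\vspace{6mm}
{\bf References.}
\end{center}

\hd{1. Ahle T.D.} {\it Sharp and simple bounds for the raw moments of the binomial and Poisson distributions.} arXiv:2103.17027.

\hd{2. Berend D., Tassa T.} {\it Improved bounds on Bell numbers and on moments of sums of random variables.} Probab. Math. Statist. 30 (2010), 185--205.

\hd{3. Bhatia R.} {\it Matrix Analysis.} Springer, New York, 1997.

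\hd{4. Burkholder D.L.} {\it Distribution function inequalities for martingales.} Ann. Probab. 1 (1973), 19--42.

\hd{5. Burkholder D.L.} {\it Boundary value problems and sharp inequalities for martingale transforms.} Ann. Probab. 12 (1984), 647--702.

\hd{6. Fack T., Kosaki H.} {\it Generalized $s$-numbers of $\tau$-measurable operators.} Pacific J. Math. 123 (1986), 269--300.

\hd{7. Freedman D.} {\it Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product.} Ann. Probab. 1 (1973), 910--925.

\hd{8. Garsia A.M.} {\it Martingale Inequalities: Seminar Notes on Recent Progress.} Benjamin, Reading, 1973.

\hd{9. Hein\"avaara O.} {\it Tracial joint spectral measures.} arXiv:2310.03227.

\hd{10. Hitczenko P.} {\it Best constants in martingale version of Rosenthal's inequality.} Ann. Probab. 18 (1990), 1656--1668.

\hd{11. Ibragimov R., Sharakhmetov Sh.} {\it The best constant in the Rosenthal inequality for nonnegative random variables.} Statist. Probab. Lett. 55 (2001), 367--376.

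\hd{12. Jiao Y., Os\c{e}kowski A., Wu L., Zuo Y.} {\it Best constants in noncommutative Burkholder inequalities.} arXiv:2609.30600.

\hd{13. Junge M., Xu Q.} {\it On the best constants in some non-commutative martingale inequalities.} Bull. London Math. Soc. 37 (2005), 243--253.

\hd{14. Os\c{e}kowski A.} {\it A note on the Burkholder--Rosenthal inequality.} Bull. Polish Acad. Sci. Math. 60 (2012), 177--185.

\hd{15. Ostrovsky E., Sirota L.} {\it Non-asymptotic estimation for Bell function, with probabilistic applications.} arXiv:1712.08804.

\hd{16. de la Pe\~na V.H., Ibragimov R., Sharakhmetov Sh.} {\it On extremal distributions and sharp $L_p$-bounds for sums of multilinear forms.} Ann. Probab. 31 (2003), 630--675.

\hd{17. Pinelis I.} {\it Optimum bounds for the distributions of martingales in Banach spaces.} Ann. Probab. 22 (1994), 1679--1706.

\hd{18. Pinelis I.} {\it Exact Rosenthal-type bounds.} Ann. Probab. 43 (2015), 2511--2544.

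\hd{19. Schechtman G.} {\it Extremal configurations for moments of sums of independent positive random variables.} Preprint, Weizmann Institute, 2007.

\hd{20. Sukochev F., Zhou D.} {\it Noncommutative sharp dual Doob inequalities.} arXiv preprint, 2025.

\hd{21. Wang G.} {\it Sharp inequalities for the conditional square function of a martingale.} Ann. Probab. 19 (1991), 1679--1688.

\hd{22.} {\it The completion of the exact Rosenthal bound and the transition at the fourth moment.} arXiv:2612.42521.

\hd{23.} {\it Sharp tail bounds for adapted sums in terms of their compensators.} arXiv:2612.33035.

\end{document}
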